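\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Settling the Optimality of Linear Rules\\ in Robust Gaussian Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian mixture is a standard model in the theory of adversarial robustness. With two classes, the classifier of smallest robust error is known and is linear. Beyond three collinear classes, the corresponding question has remained open. This paper determines when linear rules are optimal for $K$ isotropic Gaussian classes under $\ell_2$ attacks, and bounds what they lose otherwise. For equidistant means we find the optimal classifier for all priors and all radii: it is the Bayes rule with the priors raised to an explicit power. Among affinely independent means, this is the only configuration in which a linear rule that serves every class can be optimal. For arbitrary means and equal priors, the robust error of the nearest-mean rule at radius $r<\eps/\sqrt2$ is at most $\lceil \eps^2/(\eps^2-2r^2)\rceil$ times the optimum at radius $\eps$, and this constant is exact. Class imbalance rules out such a guarantee for all linear rules. With imbalance ratio $\kappa$, their worst-case loss in radius is $(\log\kappa)^{\Theta(1)}$, and the exponent is exactly $1/4$ for rules that only adjust the priors.
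\end{abstract}

\section{INTRODUCTION}

Small perturbations of the input can change the predictions of accurate classifiers \citep{szegedy2014}. To judge a defense, one would like to know the smallest robust error that any classifier can reach on a given distribution. Without an adversary, the Bayes rule answers this question one input at a time. With an adversary, the decision at one input constrains the decisions around it, and few cases have been solved.

The best understood case is a mixture of two Gaussians. The optimal robust classifier is then linear \citep{bhagoji2019,dan2020,dobriban2023}, and the model underlies much of what is known about the sample cost of robustness \citep{schmidt2018} and its conflict with accuracy. \citet{dobriban2023} also treat three classes whose means lie on a line. To our knowledge, no exact $\ell_2$ solution was known for means that span a plane, even for three classes at the vertices of an equilateral triangle.

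The new feature is that three decision regions can meet. The optimal boundaries for the separate pairs need not fit together at such a junction. Optimal transport duality, which solves the binary problem, describes randomized classifiers when there are more classes \citep{garciatrillos2023,dai2023}, and these can be strictly better than deterministic ones.

In this paper we ask whether linear rules, which are Bayes optimal for any number of Gaussian classes, remain optimal under attack. We answer the question for exact optimality and for optimality up to constant factors:
\begin{itemize}
\item We derive the optimal robust classifier and its error for any number of equidistant means, all priors and all radii (Theorem~\ref{thm:exact}).
\item We prove a converse. For affinely independent means, the classes served by an optimal linear rule must be equidistant (Theorem~\ref{thm:rigid}).
\item We give an explicit piecewise linear rule that is within constant factors of the optimum on every mixture. With equal priors the nearest-mean rule has the same guarantee, and we find its exact worst-case constant (Theorem~\ref{thm:pairs}).
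\item We show that, under class imbalance, linear rules lose a power of the logarithm of the imbalance in their radius (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}
All proofs are in the Appendix.

\section{BACKGROUND \& RELATED WORK}

A classifier is a Borel map $f:\R^d\to\{1,\dots,K\}$, with $K\ge2$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The label $Y$ equals $i$ with probability $\pi_i>0$, and given $Y=i$ the input $X$ has law $\mathcal N(\mu_i,\sigma^2I)$. The means are distinct. We set
\[
\Delta_{ij}=|\mu_i-\mu_j|,\qquad \nu_{ij}=\frac{\mu_j-\mu_i}{\Delta_{ij}},\qquad \kappa=\frac{\max_i\pi_i}{\min_i\pi_i}.
\]
Let $\rho_i$ be $\pi_i$ times the density of $\mathcal N(\mu_i,\sigma^2I)$, and write $\rho_i(A)=\int_A\rho_i$.

\begin{defn}
For $\eps>0$, the robust region of class $i$ and the robust error of $f$ are
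\[
A_i^\eps(f)=\{x:\dist(x,\{f\neq i\})>\eps\},\qquad R_\eps(f)=1-\sum_i\rho_i\big(A_i^\eps(f)\big).
\]
The optimal robust error is $R_\eps^\star=\inf_fR_\eps(f)$. We say that $f$ \emph{serves} class $i$ if $A_i^\eps(f)\neq\emptyset$.
\end{defn}

Positive level sets of a distance function are Lebesgue null. Hence $R_\eps(f)$ is the probability that $f(X+\delta)\neq Y$ for some $|\delta|\le\eps$.

\subsection{Linear rules}

A \emph{linear rule} is $f(x)=\argmax_i\ell_i(x)$ with $\ell_i(x)=\ip{u_i}{x}+b_i$, ties being broken in a fixed order. We allow $b_i=-\infty$, which discards class $i$. If the retained classes have distinct weights $u_i$, then
\begin{equation}\label{eq:linear}
A_i^\eps(f)=\{x:\ \ell_i(x)-\ell_j(x)>\eps|u_i-u_j|\ \text{ for all } j\ne i\}.
\end{equation}
Robust regions of linear rules are always convex. A \emph{prior-adjusted rule} is a linear rule of the form $\argmax_i\{b_i-|x-\mu_i|^2/(2\sigma^2)\}$. This family contains the Bayes rule, the nearest-mean rule $f_{\rm NM}$, and the logit adjustments used for imbalanced data \citep{menon2021}.

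\subsection{Binary adversarial classification}

\citet{bhagoji2019} and \citet{pydi2020} express the optimal robust error of two classes through optimal transport. For two Gaussians, the optimal attack translates each class toward the other. \citet{dan2020} obtain statistical rates in this model, and \citet{dobriban2023} determine the effect of unequal priors. For general densities, \citet{garciatrillos2022} derive a balance condition that optimal boundaries must satisfy. Recent work bounds the distance between robust and Bayes classifiers \citep{morris2026} and studies nonparametric rates \citep{zhang2026}.

\subsection{Multiclass adversarial classification}

\citet{garciatrillos2023} identify the optimal robust error of randomized classifiers with a multimarginal transport problem, and \citet{dai2023} describe it by a linear program on a conflict hypergraph. Randomization does not help with two classes, but it can help with three \citep{gnecco2023}. Section~\ref{sec:random} shows that it helps for Gaussians, so these formulas do not determine $R_\eps^\star$.

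\citet{nakkiran2019} constructs tasks on which robustness requires more complex classifiers than accuracy does. \citet{daniely2012} show that rules built from all pairs of classes are more expressive than linear rules. Our separations occur within isotropic Gaussian mixtures, where a linear rule is optimal without an adversary and is optimal for each pair of classes with one.

\section{OPTIMAL ROBUSTNESS WITH MANY CLASSES}

We first treat exact optimality, then optimality up to constant factors.

\subsection{Exact solution for equidistant means}

Equidistant means include orthogonal means of equal length, and the regular simplex observed in the last layer of trained networks \citep{papyan2020}.

\begin{thm}[Optimal robust classifier]\label{thm:exact}
Suppose that $\Delta_{ij}=\Delta$ for all $i\neq j$. If $0<\eps<\Delta/2$, then
\[
f^\star(x)=\argmax_i\left\{\frac{\Delta}{\Delta-2\eps}\log\pi_i-\frac{|x-\mu_i|^2}{2\sigma^2}\right\}
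\]
minimizes $R_\eps$ over all classifiers. Every minimizer has the same robust regions up to null sets, and $R_\eps^\star$ is the ordinary Bayes error of the mixture with means $(1-2\eps/\Delta)\mu_i$. If $\eps\geq\Delta/2$, a constant classifier is optimal.
\end{thm}

The proof translates each robust region so that the regions stay disjoint while their Gaussians move together. It extends the translation of \citet{bhagoji2019}, and resembles the paired calibrations of \citet{lawlor1994} for soap films. Only the differences of the translations are constrained. For $K\ge3$ the translations do not fit in a ball of radius $\eps$, so they do not correspond to an admissible attack.

\begin{rmk}
For means $\mu_i=me_i$ along the coordinate axes, the theorem holds for every $\ell_p$ attack, $1\le p\le\infty$, with $\Delta$ replaced by $2^{1/p}m$.
\end{rmk}

\subsection{Equidistance is necessary}

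\begin{thm}[Rigidity of optimal linear rules]\label{thm:rigid}
Let the means be affinely independent and let $\eps>0$. If a linear rule minimizes $R_\eps$ over all classifiers, then the means of the classes that it serves are equidistant.
\end{thm}

Affine independence is the generic situation when $K\le d+1$. The two theorems together give a characterization.

\begin{cor}\label{cor:char}
Let the means be affinely independent. If they are equidistant, a linear rule is optimal at every radius. Otherwise, no linear rule is optimal at any sufficiently small radius. If no three means form an equilateral triangle, no linear rule is optimal at any radius for which $1-R_\eps^\star$ exceeds the sum of the two largest priors.
\end{cor}

\subsection{Sharp guarantee for arbitrary means}

We now allow any configuration of means, and combine the solutions of the binary problems. Fix $r>0$. When $\Delta_{ij}>2r$, let
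\begin{equation}\label{eq:H}
H_{ij}=\{x:\ip{x-\mu_i}{\nu_{ij}}<t_{ij}\},\qquad
t_{ij}=\frac{\Delta_{ij}-2r}{2}+\frac{\sigma^2\log(\pi_i/\pi_j)}{\Delta_{ij}-2r}.
\end{equation}
When $\Delta_{ij}\le2r$, let $H_{ij}=\R^d$ and $H_{ji}=\emptyset$, where $i$ is the class with the larger prior, ties being broken by index. Put $P_i=\bigcap_{j\ne i}H_{ij}$. Since $t_{ij}+t_{ji}=\Delta_{ij}-2r$, these open sets are at distance at least $2r$ from each other. The \emph{pairwise rule} $g_r$ predicts $i$ at distance less than $r$ from $P_i$, and predicts class $1$ on the remaining points.

\begin{thm}[Pairwise and nearest-mean rules]\label{thm:pairs}
Let $0<r<\eps/\sqrt2$ and $\Gamma=\lceil\eps^2/(\eps^2-2r^2)\rceil$. For every mixture,
\[
R_r(g_r)\le\sum_i\rho_i(P_i^c)\le\Gamma R_\eps^\star .
\]
Moreover, over all mixtures with equal priors,
\[
\sup\frac{R_r(f_{\rm NM})}{R_\eps^\star}=\Gamma .
\]
For $r\ge\eps/\sqrt2$ this supremum is infinite.
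\end{thm}

The bound does not depend on the dimension, the noise level or the number of classes. For instance, with equal priors, $R_{\eps/2}(f_{\rm NM})\le2R_\eps^\star$. The ordinary Bayes rule is then nearly optimal at all radii simultaneously.

\subsection{The cost of class imbalance}

With unequal priors, the pairwise rule is not linear in general. A linear rule can follow it at a smaller radius, by discarding some classes and raising the other priors to a power.

\begin{thm}[Linear rules under imbalance]\label{thm:upper}
For every mixture and every $\eps>0$, there is an explicit prior-adjusted rule $f$ such that
\[
R_r(f)\le8R_\eps^\star\qquad\text{for}\qquad r=\frac{\eps}{4(1+\log\kappa)^{1/4}} .
\]
\end{thm}

A loss of this form is unavoidable.

\begin{thm}[No constant factor]\label{thm:lower}
In each of the following cases, there is a sequence of mixtures with $\kappa\to\infty$ and $\kappa\le K\le2\kappa$, together with radii $r$ and $\eps$, such that $\inf_{f\in\mathcal F}R_r(f)/R_\eps^\star\to\infty$.
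\begin{itemize}
\item[(a)] $\mathcal F$ is the family of prior-adjusted rules, and $\eps/r\ge(\log\kappa)^{1/4-o(1)}$.
\item[(b)] $\mathcal F$ is the family of all linear rules, and $\eps/r\ge(\log K)^{c_0}$ for an absolute constant $c_0>0$. Here $R_\eps^\star\le\exp(-(\log K)^{c_0})$, while $R_r(f)\ge1/\log K$ for every linear rule.
\end{itemize}
\end{thm}

Part (a) shows that the exponent in Theorem~\ref{thm:upper} is optimal for its family. Part (b) allows arbitrary weight vectors. These can have widely different scales and so imitate decision lists, which calls for a separate argument. Our proof gives $c_0=1/570$, a value we have not tried to optimize.

In both constructions the classes are the vertices of a tree. A vertex has so many children that the noise points toward one of them. The vertex must therefore outscore its children by a margin. For a linear rule these margins add up along a path, until a leaf can no longer outscore the root. The pairwise rule sets each threshold separately and avoids this accumulation.

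\section{EXAMPLES}

\subsection{Balanced classes}

For equidistant means, equal priors and $\eps<\Delta/2$, Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:balanced}
1-R_\eps^\star=\E\left[\Phi\Big(Z+\frac{\Delta-2\eps}{\sqrt2\,\sigma}\Big)^{K-1}\right],\qquad Z\sim\mathcal N(0,1).
\end{equation}
No deterministic classifier has a larger certified accuracy on this distribution. If instead three equally likely means form a nondegenerate triangle that is not equilateral, every linear rule is strictly suboptimal at every radius where the optimal accuracy exceeds $2/3$.

\subsection{Randomized classifiers}\label{sec:random}

Take $K\ge3$ equally likely, equidistant means with centroid $0$. Their common norm is $s=\Delta\sqrt{(K-1)/(2K)}>\Delta/2$. For small $\eta>0$, predict class $i$ with probability $p_i(x)=1/K+\eta\ip{\mu_i}{x}$ if $|x|\le1/(K\eta s)$, and uniformly otherwise. Then
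\[
\E\inf_{|\delta|\le\eps}p_Y(X+\delta)=\frac1K+\eta s(s-\eps)+o(\eta).
\]
This exceeds $1/K$ for $\eps<s$ and small $\eta$, whereas deterministic classifiers cannot exceed $1/K$ once $\eps\ge\Delta/2$. By continuity of \eqref{eq:balanced}, the gap persists for radii slightly below $\Delta/2$.

\section{CONCLUSION}

For affinely independent Gaussian classes, linear rules are exactly optimal at all radii if and only if the means are equidistant, and we found the optimal rule in that case. For arbitrary means, linear rules are optimal up to constant factors when the priors are equal, and can lose an unbounded factor when they are not. Two questions remain. We do not describe the exact optimizer for means that are not equidistant, and we do not determine the exponent of the loss for unrestricted linear rules.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2008)]{arias2008} E.~Arias-Castro, E.~Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 2008.
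\bibitem[Bhagoji et~al.(2019)]{bhagoji2019} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem[Dai et~al.(2023)]{dai2023} S.~Dai et al. Characterizing the optimal 0--1 loss for multi-class classification with a test-time attacker. \emph{NeurIPS}, 2023.
\bibitem[Dan et~al.(2020)]{dan2020} C.~Dan, Y.~Wei, and P.~Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. \emph{ICML}, 2020.
\bibitem[Daniely et~al.(2012)]{daniely2012} A.~Daniely, S.~Sabato, and S.~Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. \emph{NeurIPS}, 2012.
\bibitem[Derrida(1985)]{derrida1985} B.~Derrida. A generalization of the random energy model which includes correlations between energies. \emph{Journal de Physique Lettres}, 1985.
\bibitem[Dobriban et~al.(2023)]{dobriban2023} E.~Dobriban, H.~Hassani, D.~Hong, and A.~Robey. Provable tradeoffs in adversarially robust classification. \emph{IEEE Transactions on Information Theory}, 2023.
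\bibitem[Garc\'ia Trillos et~al.(2023)]{garciatrillos2023} N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{JMLR}, 2023.
\bibitem[Garc\'ia Trillos and Murray(2022)]{garciatrillos2022} N.~Garc\'ia Trillos and R.~Murray. Adversarial classification: necessary conditions and geometric flows. \emph{JMLR}, 2022.
\bibitem[Gnecco-Heredia et~al.(2023)]{gnecco2023} L.~Gnecco-Heredia et al. On the role of randomization in adversarially robust classification. \emph{NeurIPS}, 2023.
\bibitem[Lawlor and Morgan(1994)]{lawlor1994} G.~Lawlor and F.~Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific Journal of Mathematics}, 1994.
\bibitem[Menon et~al.(2021)]{menon2021} A.~K. Menon et al. Long-tail learning via logit adjustment. \emph{ICLR}, 2021.
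\bibitem[Morris et~al.(2026)]{morris2026} R.~Morris, R.~Murray, and K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
\bibitem[Nakkiran(2019)]{nakkiran2019} P.~Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.
\bibitem[Papyan et~al.(2020)]{papyan2020} V.~Papyan, X.~Y. Han, and D.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem[Rankin(1955)]{rankin1955} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 1955.
\bibitem[Rockafellar(1966)]{rockafellar1966} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}, 1966.
\bibitem[Pydi and Jog(2020)]{pydi2020} M.~S. Pydi and V.~Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
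\bibitem[Schmidt et~al.(2018)]{schmidt2018} L.~Schmidt, S.~Santurkar, D.~Tsipras, K.~Talwar, and A.~Madry. Adversarially robust generalization requires more data. \emph{NeurIPS}, 2018.
\bibitem[Szegedy et~al.(2014)]{szegedy2014} C.~Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Zhang et~al.(2026)]{zhang2026} Y.~Zhang, J.~Peng, and Y.~Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following standard reformulation throughout.

\begin{lemma}\label{lem:sep}
If $x\in A_i^\eps(f)$ and $x'\in A_j^\eps(f)$ with $i\neq j$, then $|x-x'|>2\eps$. Conversely, if open sets $G_1,\dots,G_K$ are pairwise at distance at least $2\eps$, then some classifier satisfies $G_i\subset A_i^\eps(f)$ for all $i$.
\end{lemma}

\begin{proof}
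If $|x-x'|\le2\eps$, the midpoint would carry both labels. For the converse, the open $\eps$-neighborhoods of the $G_i$ are disjoint. Predict $i$ on the $i$-th one. Since $G_i$ is open, each of its points is the center of a ball of radius larger than $\eps$ inside this neighborhood.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Place the origin at the centroid of the means. Then all $|\mu_i|$ are equal, and $\ip{\mu_i-\mu_j}{\mu_i}=\Delta^2/2$. Let $\theta=\min\{1,2\eps/\Delta\}$ and $\tilde\rho_i(z)=\rho_i(z+\theta\mu_i)$. These are the weighted densities of the mixture with means $(1-\theta)\mu_i$.

\paragraph{Bound for every classifier.}
Since $|\theta\mu_i-\theta\mu_j|\le2\eps$, Lemma~\ref{lem:sep} shows that the sets $A_i^\eps(f)-\theta\mu_i$ are disjoint. Therefore
\begin{equation}\label{eq:shift}
1-R_\eps(f)=\sum_i\tilde\rho_i\big(A_i^\eps(f)-\theta\mu_i\big)\le\int\max_i\tilde\rho_i .
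\end{equation}
If $\theta=1$, the right side is $\max_i\pi_i$, which a constant classifier attains.

\paragraph{Equality.}
Let $\theta<1$ and $b_i=\sigma^2\log\pi_i/(1-\theta)$. The density $\tilde\rho_i$ is the unique largest one on
\[
C_i=\{z:\ip{\mu_i-\mu_j}{z}+b_i-b_j>0\ \text{ for all }j\ne i\},
\]
and these sets cover almost every point. Equality in \eqref{eq:shift} holds if and only if $A_i^\eps(f)=C_i+\theta\mu_i$ up to a null set for each $i$. As $\theta\Delta^2/2=\eps\Delta$,
\[
C_i+\theta\mu_i=\{x:\ip{\mu_i-\mu_j}{x}+b_i-b_j>\eps\Delta\ \text{ for all }j\ne i\}=A_i^\eps(f^\star),
\]
by \eqref{eq:linear}. \qed

\medskip
For $\mu_i=me_i$ and an $\ell_p$ attack, keep the original origin and take $\theta=\min\{1,2\eps/(2^{1/p}m)\}$. The bound \eqref{eq:shift} is unchanged. The margin in \eqref{eq:linear} becomes $\eps\|\mu_i-\mu_j\|_q$ with $1/p+1/q=1$, and for $\theta<1$ this again equals $\theta\ip{\mu_i-\mu_j}{\mu_i}$.

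\subsection{Proof of Theorem~\ref{thm:rigid}}

Let $f$ be an optimal linear rule. Discarding the classes that it does not serve can only enlarge the other robust regions, so we assume that this has been done. The remaining weights $u_i$ are distinct, and the sets $A_i=A_i^\eps(f)$ are nonempty open polyhedra with disjoint closures. We first prove a polyhedral form of the balance condition of \citet{garciatrillos2022}.

\begin{lemma}\label{lem:facet}
Let $F$ be a facet of $A_i$ with outward unit normal $n$. There is $j\neq i$ such that $F+2\eps n$ is a facet of $A_j$. Moreover, $F$ lies on the hyperplane of constraint $j$ in \eqref{eq:linear}, and both $u_j-u_i$ and $\mu_j-\mu_i$ are parallel to $n$.
\end{lemma}

\begin{proof}
Fix $x$ in the relative interior of $F$ and let $y=x+2\eps n$. Near $x$, the set $A_i$ is a half-space. Hence $y$ is the only point within $2\eps$ of $x$ that is at distance at least $2\eps$ from $A_i$.

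For small $s>0$, add to $A_i$ the cylinder
\[
Q=\{x+p+\tau n:\ p\perp n,\ |p|<s,\ |\tau|<s^3\},
\]
and remove from the other regions all points at distance at most $2\eps$ from $Q$. By Lemma~\ref{lem:sep}, the new sets lie in the robust regions of some classifier. If $V$ is half the volume of $Q$, the mass gained is $(1+o(1))\rho_i(x)V$ as $s\to0$.

By compactness, the removed points converge to $y$. Write such a point as $x+p'+\tau'n$ with $p'\perp n$. For small $s$ we have $x+p'\in F$, so $\tau'\ge2\eps$. Being within $2\eps$ of $Q$ then gives
\[
2\eps\le\tau'\le2\eps+s^3,\qquad |p'|\le s+\sqrt{4\eps s^3}.
\]
The removed volume is therefore at most $(1+o(1))V$. If $y$ is in the closure of no other region, nothing is removed for small $s$. Optimality thus forces $y\in\overline{A_j}$ for some $j\ne i$, and $\rho_i(x)\le\rho_j(y)$.

By connectedness, $j$ does not depend on $x$. The convex set $F+2\eps n$ lies on the boundary of $A_j$, so it is contained in a facet $F'$ with outward normal $-n$. The same argument applied to $F'$ gives $F'=F+2\eps n$ and
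\[
\rho_i(x)=\rho_j(x+2\eps n)\qquad(x\in F).
\]
Taking logarithms shows that $\ip{x}{\mu_i-\mu_j+2\eps n}$ is constant on $F$. Hence $\mu_j-\mu_i$ is parallel to $n$.

Finally, $x$ and $y$ are on opposite sides of the hyperplane $\ell_i=\ell_j$, each at distance at least $\eps$ from it, and $|x-y|=2\eps$. This hyperplane is their perpendicular bisector, which proves the remaining claims.
\end{proof}

\paragraph{The served classes form a regular simplex.}
Join $i$ and $j$ when they have facets matched by Lemma~\ref{lem:facet}, and let $I$ be a connected component of this graph. If $I=\{i\}$, then $A_i$ has no facet, so $A_i=\R^d$ and only one class is served. Suppose $|I|\ge2$.

Along a spanning tree of $I$, each difference $u_j-u_i$ is a nonzero multiple of $\mu_j-\mu_i$. The weights $(u_i)_{i\in I}$ are therefore affinely independent. Let $W$ be the span of their differences. A polyhedron is determined by its facets, so for $i\in I$ only the constraints $j\in I$ are needed in \eqref{eq:linear}. There is a unique $p_i\in W$ at which they all hold with equality, and
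\[
A_i=p_i+D_i,\qquad D_i=\{z:\ip{u_i-u_j}{z}>0\ \text{ for all }j\in I\setminus\{i\}\}.
\]
Each $j\in I\setminus\{i\}$ defines a facet of $A_i$, whose smallest face is $p_i+W^\perp$. By Lemma~\ref{lem:facet}, a translation of length $2\eps$, parallel to $\mu_j-\mu_i$ and lying in $W$, carries this facet onto a facet of $A_j$. It must carry $p_i$ to $p_j$.

Any three of the $p_i$ thus form an equilateral triangle whose sides are parallel to those of the corresponding triangle of means. The two triangles are similar, so the means in $I$ are equidistant.

It remains to show that no other class is served. Let $\bar p$ be the centroid of the $p_i$, so that $|p_i-\bar p|<2\eps$. The sets $\bar p+\overline{D_i}$ cover $\R^d$. Every point is therefore at distance less than $2\eps$ from some $A_i$ with $i\in I$, and Lemma~\ref{lem:sep} leaves no room for another region. \qed

\begin{proof}[Proof of Corollary~\ref{cor:char}]
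The first claim is Theorem~\ref{thm:exact}, and the last follows from Theorem~\ref{thm:rigid}. For the second, affine independence makes every Bayes cell nonempty. A classifier that does not serve class $i$ has robust accuracy at most $\int\max_{j\ne i}\rho_j<\int\max_j\rho_j$. The robust accuracy of the Bayes rule tends to $\int\max_j\rho_j$ as $\eps\to0$. For small $\eps$, an optimal classifier therefore serves all classes, and Theorem~\ref{thm:rigid} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

We recall a packing bound \citep{rankin1955}.

\begin{lemma}\label{lem:pack}
A closed ball of radius $2r$ contains at most $\Gamma-1$ points with pairwise distances larger than $2\eps$.
\end{lemma}

\begin{proof}
We have $\Gamma\ge2$. If there are $N\ge2$ such points $x_a$ in the ball centered at $y$, then
\[
2N(N-1)\eps^2<\sum_{a<b}|x_a-x_b|^2\le N\sum_a|x_a-y|^2\le4N^2r^2 .
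\]
Hence $N<\eps^2/(\eps^2-2r^2)$.
\end{proof}

\paragraph{Upper bound.}
As in Lemma~\ref{lem:sep}, $P_i\subset A_i^r(g_r)$, which gives the first inequality. Let $s_{ij}=\min\{2r,\Delta_{ij}\}\nu_{ij}$. In both cases of the definition of $H_{ij}$,
\begin{equation}\label{eq:charge}
x\notin H_{ij}\quad\Longrightarrow\quad\rho_i(x)\le\rho_j(x+s_{ij}).
\end{equation}
Let $f$ be any classifier and $A_i=A_i^\eps(f)$. Then
\[
\sum_i\rho_i(P_i^c)\le R_\eps(f)+\sum_{i\neq j}\rho_i(A_i\setminus H_{ij})\le R_\eps(f)+\sum_j\sum_{i\ne j}\rho_j(A_i+s_{ij}).
\]
Fix $j$. Since $|s_{ij}|\le2r<2\eps$, each set $A_i+s_{ij}$ lies in $A_j^c$. A point $y$ belongs to at most $\Gamma-1$ of these sets, by Lemmas~\ref{lem:sep} and~\ref{lem:pack} applied to the points $y-s_{ij}$. The double sum is therefore at most $(\Gamma-1)R_\eps(f)$. Taking the infimum over $f$ proves the second inequality.

For equal priors, the region $A_i^r(f_{\rm NM})$ is the intersection of the half-spaces $\ip{x-\mu_i}{\nu_{ij}}<\Delta_{ij}/2-r$. These also satisfy \eqref{eq:charge}. Indeed, they equal $H_{ij}$ when $\Delta_{ij}>2r$, and otherwise $\rho_i(x)=\rho_j(x+s_{ij})$ for all $x$. The same argument gives $R_r(f_{\rm NM})\le\Gamma R_\eps^\star$.

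\paragraph{Sharpness.}
Let $N=\Gamma-1$. A regular simplex with $N$ vertices and side $2\eps$ has circumradius $2\eps\sqrt{(N-1)/(2N)}<2r$. We can therefore place $N$ means at pairwise distances larger than $2\eps$, and one more mean at distance less than $2r$ from all of them. Give them equal priors and let $\sigma\to0$.

Every mean is at distance less than $r$ from a bisector with another mean, so $R_r(f_{\rm NM})\to1$. Discarding the last class gives $R_\eps^\star\le1/(N+1)+o(1)$. The supremum is thus at least $N+1=\Gamma$. When $r\ge\eps/\sqrt2$, the construction works for every $N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale so that $\sigma=1$. Form the sets $P_i$ of Theorem~\ref{thm:pairs} at radius $\eps/2$, so that $\sum_i\rho_i(P_i^c)\le2R_\eps^\star$. Keep class $i$ if $\rho_i(P_i^c)\le\pi_i/4$. If no class is kept, then $8R_\eps^\star\ge1$ and any rule will do. Otherwise, set $D=4\sqrt{1+\log\kappa}$ and let $f$ maximize
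\[
(1+\eps/D)\log\pi_i-\tfrac12|x-\mu_i|^2
\]
over the kept classes. Note that $r=\eps/(2\sqrt D)$. We show that $P_i\subset A_i^r(f)$ for every kept class. Since discarded classes have $\pi_i\le4\rho_i(P_i^c)$, this gives $R_r(f)\le8R_\eps^\star$.

Take two kept classes $i,j$. Both $H_{ij}$ and $H_{ji}$ have conditional probability at least $3/4$. Hence $\Delta_{ij}>\eps$ and $t_{ij},t_{ji}\ge\Phi^{-1}(3/4)>1/2$. With $s=\Delta_{ij}-\eps$ and $\lambda=\log(\pi_i/\pi_j)$, formula \eqref{eq:H} gives $2|\lambda|\le s(s-1)$. Therefore
\[
q:=\frac{2|\lambda|}{s\Delta_{ij}}\le\min\Big\{1-\frac1s,\ \frac{2\log\kappa}{s^2}\Big\}.
\]
The scores of $i$ and $j$ are equal where $\ip{x-\mu_i}{\nu_{ij}}=\Delta_{ij}/2+(1+\eps/D)\lambda/\Delta_{ij}$. This threshold exceeds $t_{ij}$ by
\[
\frac\eps2\Big[1+\frac{2\lambda}{s\Delta_{ij}}\Big(\frac sD-1\Big)\Big]\ \ge\ \frac\eps2\Big[1-q\Big|\frac sD-1\Big|\Big].
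\]
If $s\le D$, then $q|s/D-1|\le1-\max\{1/s,s/D\}\le1-D^{-1/2}$. If $s>D$, then $q|s/D-1|\le2\log\kappa/D^2\le1/8\le1-D^{-1/2}$. In both cases the excess is at least $r$. \qed

\subsection{Mixtures indexed by a tree}

Take a complete $M$-ary tree of depth $k$. There is one class for each vertex, and one coordinate vector $e_t$ for each vertex $t$ other than the root. Fix a level $T\le T':=\sigma\sqrt{2\log M}$ and profiles $v_0=0,v_1,\dots,v_k\in\R^k$, where $v_a$ is supported on $\{1,\dots,a\}$. A vertex $t$ at depth $a$, reached through $t_1,\dots,t_a=t$, has
\[
\mu_t=\sum_{l\le a}\big(T+v_a(l)\big)e_{t_l},\qquad\pi_t=\frac1{(k+1)M^a}.
\]
Thus $\kappa=M^k$ and $\kappa\le K\le2\kappa$. The noise along paths is a generalized random energy model \citep{derrida1985}.

We will use two simple facts. First, along a uniformly random path from the root to a leaf, the conditional robust errors of the $k+1$ vertices have expected sum $(k+1)R_r(f)$. Second, a convex set of probability larger than $1/2$ under a Gaussian contains its mean.

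\begin{lemma}\label{lem:tree}
Suppose that for all $1\le m\le a\le k$,
\begin{equation}\label{eq:suffix}
\sum_{a-m<l\le a}v_a(l)\ \ge\ m(T'-T)+4\eps\sqrt m .
\end{equation}
Then $R_\eps^\star\le(k+1)^2e^{-\eps^2/(2\sigma^2)}$.
\end{lemma}

\begin{proof}
Let $G_t$ be the set of points $\mu_t+z$ that satisfy two conditions.
\begin{itemize}
\item[(i)] $\sum_{p\in J}z_p>-\eps\sqrt{|J|}$ for every nonempty final segment $J$ of $t_1,\dots,t_a$.
\item[(ii)] $\sum_{p\in J}z_p<|J|T'+\eps\sqrt{|J|}$ for every downward path $J$ that starts at a child of $t$ or at a child of an ancestor of $t$.
\end{itemize}
For $z\sim\mathcal N(0,\sigma^2I)$, each of the at most $k$ inequalities in (i) fails with probability at most $e^{-\eps^2/(2\sigma^2)}$. For each length $m$, there are at most $(k+1)M^m$ inequalities in (ii), and each fails with probability at most $M^{-m}e^{-\eps^2/(2\sigma^2)}$. Hence $G_t^c$ has conditional probability at most $(k+1)^2e^{-\eps^2/(2\sigma^2)}$.

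Let $t\neq t'$. One of them, say $t$, differs from their last common ancestor. Let $J$ be the part of the path to $t$ strictly below that ancestor, and let $m=|J|$. The mean $\mu_{t'}$ vanishes on $J$. For $x\in G_t$ and $x'\in G_{t'}$, conditions (i), (ii) and \eqref{eq:suffix} give $\sum_{p\in J}(x_p-x'_p)>2\eps\sqrt m$. Thus $|x-x'|>2\eps$, and Lemma~\ref{lem:sep} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

For large $k$, take
\[
\sigma=1,\quad\eps=\log k,\quad T=\eps\sqrt k,\quad M=\lceil k^4e^{T^2/2}\rceil,\quad r=\frac{43\eps}{\sqrt k},
\]
and $v_a(l)=5\eps(\sqrt{a-l+1}-\sqrt{a-l})$ for $l\le a$. Then $T'^2\le T^2+10\log k$, so $T'-T\le5/\sqrt k$. The left side of \eqref{eq:suffix} equals $5\eps\sqrt m$. Lemma~\ref{lem:tree} therefore gives $R_\eps^\star=o(k^{-3})$. Also $\log\kappa\sim k^2(\log k)^2/2$, so $\eps/r=(\log\kappa)^{1/4-o(1)}$.

Suppose that a rule with scores $b_t-|x-\mu_t|^2/2$ has $R_r(f)\le k^{-3}$. Call a vertex \emph{good} if its conditional robust error is below $1/3$.

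\paragraph{A good vertex outscores most of its children.}
For a child $t$ of $s$, we have $\mu_t-\mu_s=(T+5\eps)e_t+\omega$. The vector $\omega$ is supported on the path to $s$ and is the same for all children. By telescoping, $|\omega|\le\|\omega\|_1\le5\eps$. Call $t$ \emph{exceptional} if
\[
b_s-b_t+\tfrac12|\mu_t-\mu_s|^2\le(T+5\eps)T+r|\mu_t-\mu_s|.
\]
By \eqref{eq:linear}, the input $\mu_s+Z$ is not robustly classified if $\ip{\omega}{Z}\ge0$ and $Z_t\ge T$ for some exceptional child $t$. These two events are independent, and $1-\Phi(T)\ge e^{-T^2/2}/(4k)$. If at least $M/k^2$ children are exceptional, the conditional error of $s$ is at least $\frac12(1-e^{-k/4})>1/3$. A good vertex therefore has fewer than $M/k^2$ exceptional children.

\paragraph{Summing along a path.}
A random path consists of good, non-exceptional vertices with probability at least $1-3(k+1)k^{-3}-1/k>0$. Fix such a path and write $b_0,\dots,b_k$ for its biases. Since $T^2\le|\mu_t-\mu_s|^2\le(T+5\eps)^2+25\eps^2$, each step satisfies
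\[
b_{a-1}-b_a>T^2/2+rT-25\eps^2 .
\]
The leaf is good, so its robust region contains its mean. Comparing its score there with that of the root gives
\[
b_0-b_k<\tfrac12|\mu_{t_k}|^2\le kT^2/2+5\eps T\sqrt k+13k\eps^2 .
\]
Together these yield $r<5\eps/\sqrt k+38\eps^2/T=43\eps/\sqrt k$, a contradiction. Hence $R_r(f)>k^{-3}$ for every prior-adjusted rule. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $h$ be a sufficiently large integer. Set $\eps=h$, $r=1$ and
\[
k=h^{30},\qquad w=h^{21},\qquad\alpha=h^7,\qquad\beta=h^{-4},\qquad B=k^2,\qquad T=k^6 .
\]
Define $T'$ by $T'^2=T^2+4B^2$, let $M=\lceil\exp(k^6T'^2/2)\rceil$, and choose $\sigma=T'/\sqrt{2\log M}\le k^{-3}$. For $a\ge1$, the profile is a spike on top of a long, low window:
\[
v_a(l)=\alpha\mathbf 1\{l=a\}+\beta\mathbf 1\{a-w<l\le a\},\qquad\text{so that }|v_a|\le2\alpha .
\]
We have $m(T'-T)\le2kB^2/T\le1$. The left side of \eqref{eq:suffix} is $\alpha+\beta\min\{m,w\}$. This is at least $2h^{3/2}\sqrt m$ for $m\le w$, and at least $h^2\sqrt m$ for $w<m\le k$. Lemma~\ref{lem:tree} thus gives $R_\eps^\star\le e^{-k}$.

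Since $k^6\le\log K\le k^{19}=h^{570}$, it remains to prove that every linear rule has $R_1(f)>k^{-6}$. We first exhibit a finite set of points that no affine scores can separate. We then show that an accurate linear rule must separate them.

In $\R^k$, define the test directions
\[
\mathcal Z_a=\{0\}\cup\{-e_l:a<l\le k\}\cup\{e_{l+1}-e_l:a<l<k\}.
\]

\begin{lemma}\label{lem:det}
There are no affine functions $\ell_0,\dots,\ell_k$ on $\R^k$, with gradients $u_0,\dots,u_k$, such that
\begin{equation}\label{eq:tests}
(\ell_a-\ell_b)(v_a+Bz)>|u_a-u_b|\qquad\text{for all }a\neq b\text{ and }z\in\mathcal Z_a .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such functions exist. Their gradients are distinct, because $\ell_a-\ell_b$ takes both signs. Write $\eta=4\alpha/B$ and $d_c=u_c-u_{c-1}$.

\emph{Step 1: differences of weights are almost monotone.}
For $z\in\mathcal Z_a$, we have $(\ell_b-\ell_a)(v_a+Bz)<0<(\ell_b-\ell_a)(v_b)$. Since $|v_b-v_a|\le4\alpha$, this gives $\ip{u_b-u_a}{z}\le\eta|u_b-u_a|$. We apply this with both orders of $a$ and $b$. For $a<b$ and $D=u_b-u_a$, we obtain
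\begin{equation}\label{eq:mono}
D(l+1)\le D(l)+\eta|D|\quad(a<l<k),\qquad|D(l)|\le\eta|D|\quad(l>b).
\end{equation}

\emph{Step 2: short cycles.}
Let $m=9\alpha$ and $1\le a<b\le\min\{a+m,k\}$. Put
\[
S=\sum_{c=a+1}^b|d_c|,\qquad J_a=d_{a+1}(a+1)-d_{a+1}(a).
\]
Add the inequalities $(\ell_{c-1}-\ell_c)(v_{c-1})>|d_c|$ for $a<c\le b$ to $(\ell_b-\ell_a)(v_b)>0$. The biases cancel, as in cyclic monotonicity \citep{rockafellar1966}, and we get
\[
S<\sum_{c=a+1}^b\ip{d_c}{v_b-v_{c-1}}\le\beta\sqrt{2m}\,S+\alpha\sum_{c=a+1}^b\big(d_c(b)-d_c(c-1)\big).
\]
The second inequality holds because the two windows differ in at most $2m$ coordinates. By \eqref{eq:mono}, $\sum_cd_c(b)\le d_b(b)+\eta S$. For $c\ge a+2$, apply \eqref{eq:mono} to $u_c-u_{c-2}$ at $l=c-1$, and to $d_{c-1}$ at $l=c$. This gives
\[
-d_c(c-1)\le d_{c-1}(c-1)-d_c(c)+\eta\big(|d_c|+2|d_{c-1}|\big).
\]
The sum telescopes, so $S\le(\beta\sqrt{2m}+4\alpha\eta)S+\alpha J_a$. Since $\beta\sqrt{2m}=\sqrt{18/h}$ and $\alpha\eta\to0$,
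\begin{equation}\label{eq:short}
S\le2\alpha J_a .
\end{equation}

\emph{Step 3: the remaining length is small.}
Let $L_a=\sum_{c>a}|d_c|$. We claim that $L_a\le4\alpha J_a$ for $1\le a<k$, and argue by downward induction. If $k-a\le m$, this follows from \eqref{eq:short}. Otherwise \eqref{eq:short} provides $c\in\{a+2,\dots,a+m\}$ with $|d_c|\le2\alpha J_a/(m-1)\le J_a/4$. As $J_{c-1}\le2|d_c|$,
\[
L_a\le2\alpha J_a+L_{c-1}\le2\alpha J_a+4\alpha J_{c-1}\le4\alpha J_a .
\]

\emph{Step 4: comparison with the root.}
Take $a=k-w$, $L=L_a>0$, $U=u_a-u_0$ and $U'=u_{a+1}-u_0$. Adding \eqref{eq:tests} for the pairs $(0,k)$ and $(k,0)$ with $z=0$ gives
\[
2|u_k-u_0|<\ip{u_k-u_0}{v_k}.
\]
The profile $v_k$ is supported on the last $w$ coordinates, where $|U(l)|\le\eta|U|$. Hence $\ip{U}{v_k}\le2\alpha\eta\sqrt w\,|U|\le|U|$. Since $|u_k-u_a|\le L$, we obtain $2(|U|-L)\le|U|+2\alpha L$. It follows that $|U|,|U'|\le3\alpha L$.

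By \eqref{eq:mono}, $U(a)\le U(l)+k\eta|U|$ for $1\le l\le a$. Averaging over $l$ gives $U(a)\le(a^{-1/2}+k\eta)|U|$. Using \eqref{eq:mono} once more,
\[
J_a=\big(U'(a+1)-U'(a)\big)+U(a)-U(a+1)\le3\alpha L\big(a^{-1/2}+(k+2)\eta\big).
\]
Step 3 now yields $1\le12\alpha^2\big(a^{-1/2}+(k+2)\eta\big)=O(1/h)$, a contradiction.
\end{proof}

The next lemma says that a signal hidden along a random path cannot be told apart from noise. Such results go back to \citet{arias2008}. We prove the form we need by the truncated second moment method.

\begin{lemma}\label{lem:plant}
Let $Z\sim\mathcal N(0,\sigma^2I)$, and let $p=(p_1,\dots,p_N)$ be an independent uniform downward path that starts at a child of a fixed vertex. Let $y\in\R^N\setminus\{0\}$ and $S_j=\sigma^{-2}\sum_{l\le j}y_l^2$. Suppose that $g\ge\log N$ and $S_j\le2j\log M-4g$ for $1\le j\le N$. Then for every Borel set $F$,
\[
\Pr\Big(Z+\sum_ly_le_{p_l}\in F\Big)\le Ne^{-g^2/(2S_N)}+\sqrt{2\Pr(Z\in F)} .
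\]
\end{lemma}

\begin{proof}
Let $W_p(j)=\sigma^{-2}\sum_{l\le j}y_lZ_{p_l}$. The likelihood ratio of the shift along $p$ is $\Lambda_p=e^{W_p(N)-S_N/2}$. Let $\Omega_p$ be the event that $W_p(j)\le S_j+g$ for all $j$. Under the shifted law, $W_p(j)-S_j$ is $\mathcal N(0,S_j)$, so $\Omega_p$ fails with probability at most $Ne^{-g^2/(2S_N)}$.

Let $\Lambda$ be the average of $\Lambda_p\mathbf 1_{\Omega_p}$ over all paths. If $p$ and $p'$ share exactly $j\ge1$ vertices, then
\[
\E\big[\Lambda_p\mathbf 1_{\Omega_p}\Lambda_{p'}\mathbf 1_{\Omega_{p'}}\big]\le\E\big[e^{2W_p(j)-S_j}\mathbf 1\{W_p(j)\le S_j+g\}\big]\le e^{S_j/2+g}\le M^je^{-g}.
\]
Such pairs form a fraction at most $M^{-j}$ of all pairs, and disjoint paths contribute at most $1$. Hence $\E\Lambda^2\le1+Ne^{-g}\le2$. The probability in the statement is at most $Ne^{-g^2/(2S_N)}+\E[\Lambda\mathbf 1_F(Z)]$, and the Cauchy--Schwarz inequality concludes.
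\end{proof}

\paragraph{Completing the proof.}
Suppose that a linear rule has $R_1(f)\le k^{-6}$. Draw a uniform path $t_0,t_1,\dots,t_k$ from the root to a leaf, and embed $\R^k$ isometrically by $\iota(x)=\sum_l(T+x_l)e_{t_l}$. For $z\in\mathcal Z_a$,
\[
\iota(v_a+Bz)=\mu_{t_a}+\sum_{l>a}(T+Bz_l)e_{t_l}.
\]
The partial sums of $z$ are nonpositive and $|z|^2\le2$. Therefore, for $1\le j\le k-a$,
\[
\sum_{a<l\le a+j}(T+Bz_l)^2\le jT^2+2B^2\le jT'^2-2B^2 .
\]
Conditionally on $t_a$, Lemma~\ref{lem:plant} applies with $g=B^2/(2\sigma^2)$. Since $S_N\le2k^{13}/\sigma^2$, we have $g^2/(2S_N)\ge k/16$. When $a=k$ there is no shift, and the lemma is not needed.

Write $A=A_{t_a}^1(f)$, a convex set. If it omits $\iota(v_a+Bz)$, then it omits $\iota(v_a+Bz)+Z$ with probability at least $1/2$. The mean conditional error at depth $a$ is at most $(k+1)k^{-6}$. Lemma~\ref{lem:plant} and Jensen's inequality give
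\[
\Pr\big(\iota(v_a+Bz)\notin A\big)\le2ke^{-k/16}+2\sqrt{2(k+1)k^{-6}}=O(k^{-5/2}).
\]
There are at most $2k(k+1)$ pairs $(a,z)$. For some path, every point $\iota(v_a+Bz)$ therefore lies in the robust region of $t_a$.

All classes on this path are served, so their weight vectors are distinct. At each test point, the score of $t_a$ exceeds that of $t_b$ by more than the distance between their weight vectors. Composing the scores with $\iota$ can only decrease these distances. The resulting affine functions satisfy \eqref{eq:tests}, which contradicts Lemma~\ref{lem:det}. \qed

\end{document}
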